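# Sharp limits on the efficiency gained by joint modelling of longitudinal and time-to-event data in clinical trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Including a prognostic biomarker in a joint model can reduce the size of a survival trial. Burdon, Hampson and Jennison report savings by factors of up to 2.63 in simulated group sequential trials. How large can the saving be for a biomarker of given predictive accuracy? We answer this question for local alternatives, independent censoring, and a treatment which multiplies each patient's hazard without changing the biomarker. Accuracy is measured by Harrell's concordance index $c$ of the true hazard. For any one analysis and every censoring distribution, we find the largest possible efficiency of a test that uses the biomarker, relative both to the Cox model that omits it and to the best test that omits it. Without censoring, the second limit is $1/\{3(1-c)^2\}$ for $c\ge 2/3$. When all patients have the same follow-up, both limits are approached by linear trajectories measured without error, and both tend to $1/\{4(1-c)^2\}$ as events become rare.

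## 1 Introduction

Trials with a survival endpoint often record a biomarker, such as CD4 count, whose level tracks the risk of an event. Burdon, Hampson and Jennison (2022), referred to below as BHJ, build group sequential tests on the joint model of Tsiatis and Davidian (2001). In their simulations, a Cox analysis that ignores the biomarker needs up to 2.63 times as many patients as their conditional score analysis. We shall determine how far this ratio can be raised, by any method of analysis and any biomarker of a given accuracy.

The cost of omitting a covariate was calculated for specified covariate distributions by Lagakos and Schoenfeld (1984) and Morgan (1986). Oakes and Jeong (1998) derive optimal rank tests for specified frailty distributions. Closest to our question, Momal et al. (2023) use simulation to relate the reduction in sample size to the concordance index of a baseline covariate. For covariate-adjusted log-rank methods, Zhang et al. (2026) give similar simulation evidence, and Zhou et al. (2026) express the gain through the association between a prognostic score and log-rank pseudo-outcomes. We know of no earlier sharp upper bound in terms of concordance.

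Following Hodges and Lehmann (1956), we shall optimise an asymptotic relative efficiency over all distributions. The trajectories, the random effects and the baseline hazard are unrestricted. As in the comparison made by BHJ, treatment does not affect the biomarker and censoring is independent. For example, suppose that patients have a common follow-up, half of them have an event, and the true hazard has concordance 0.6. We show that, against local alternatives, no test is more than 1.93 times as efficient as the Cox analysis, and that linear trajectories come arbitrarily close to this limit.

## 2 Joint modelling

### 2.1 Joint model

A patient has random effect $b$, treatment indicator $Z$, event time $T$ and hazard $\lambda(t)e^{\eta Z}$. In the model used by BHJ,
$$\lambda(t)=h_0(t)\exp\{\gamma(b_0+b_1t)\},\tag{1}$$
where $h_0\ge0$ is unspecified. We call (1) with $b_0=0$ a *random-slope model*. Our bounds allow any measurable function $\lambda(t)=\lambda(t;b)\ge 0$, and $b$ may be an entire biomarker path. Let $\Lambda(t)=\int_0^t\lambda(s)\,ds$, and let $L_1\le\dots\le L_K\le\infty$ be the patient's censoring times at the $K$ analyses.

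**Conditions 1.**

1. Patients are independent and identically distributed. The variables $b$, $Z$ and $(L_1,\dots,L_K)$ are independent, and $\mathbb P(Z=1)=1/2$.
2. Given these variables, $T$ is finite with hazard $\lambda(t)e^{\eta Z}$. The function $\Lambda$ is continuous with values in $[0,\infty]$.
3. Given $b$, the planned visits and biomarker readings are independent of the other variables, with a law that involves neither $\eta$ nor the baseline hazard. Readings up to time $T\wedge L_k$ are seen at analysis $k$.

Fix an analysis $k$ and write $L=L_k$ and $\delta=\mathbb I\{T\le L\}$. Probabilities are calculated at $\eta=0$ unless stated otherwise. Let $F$ be the marginal distribution function of $T$. The quantities that we study are unchanged by transforming time, so we shall use $F(t)$ as the clock. Then $T$ is uniform on $(0,1)$, and we put
$$S(t)=1-t,\qquad G(t)=\mathbb P(L>t),\qquad y=GS,\qquad p=\int_0^1G\,dt,\qquad Q=\int_0^1Gy\,dt .$$
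Here $y(t)$ is the probability of being at risk, and $p>0$ is the probability of an observed event. Staggered entry and dropout are described by $G$. *Common follow-up* means $G(t)=\mathbb I\{t<p\}$, and $p=1$ then means no censoring.

### 2.2 Relative efficiency

The variable $\xi=\Lambda(T)$ is unit exponential and independent of $b$. Define
$$M(t)=\mathbb E\{\Lambda(t);T>t\}=\mathbb E\{\Lambda(t)e^{-\Lambda(t)}\}=\mathbb E(1-\xi;T\le t),$$
$$m=M/S,\qquad w=Sm'=M'+m .$$
The function $w(t)$ is the derivative at $\eta=0$ of the marginal log hazard ratio. We have $M'(t)=\mathbb E(1-\xi\mid T=t)$ and $m(t)=-S(t)^{-1}\int_t^1M'$. By the inequalities of Jensen and Hardy, $\int w^4dt$ is bounded by a constant that does not depend on the model.

The following lemma collects standard results. Part (c) is the formula of Schoenfeld (1981).

**Lemma 1.** *Under Conditions 1, consider $n$ patients with hazards $\lambda(t)e^{\eta(Z-1/2)}$, where $\eta=-2\Delta/\sqrt n$ and $\Delta>0$. Tests of asymptotic level $\alpha$ using the data up to analysis $k$ have the following properties.*

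*(a) Their limiting power is at most $\Phi(\Delta\sqrt p-z_\alpha)$, even if $b$ is observed. The score test with $b$ observed attains this value.*

*(b) If they ignore the biomarker, their limiting power is at most $\Phi\{\Delta(\int Gw^2)^{1/2}-z_\alpha\}$. The corresponding score test attains this value.*

*(c) The log-rank test with bounded weight function $\omega$ has limiting power $\Phi\{\Delta\int G\omega w/(\int G\omega^2)^{1/2}-z_\alpha\}$.*

*Proof.* Given $b$ and $Z$, the variable $\Lambda(T)$ is exponential with rate $e^{\eta(Z-1/2)}$. The complete data model is therefore differentiable in quadratic mean, with score $(Z-\frac12)(1-\xi)$. This property passes to any function of the data, with the score replaced by its conditional expectation (van der Vaart, 1998, Section 25.5.2).

With $b$ observed, the score is $(Z-\frac12)\{\delta-\Lambda(T\wedge L)\}$, which has variance $p/4$. Without the biomarker, it is
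$$(Z-\tfrac12)\{\delta w(T)-m(T\wedge L)\}=(Z-\tfrac12)\int w\,d\mathcal M,$$
where $\mathcal M$ is the marginal counting process martingale. This has variance $\int Gw^2/4$. Parts (a) and (b) now follow from the asymptotic Neyman–Pearson bound (van der Vaart, 1998, Theorem 15.4). The weighted log-rank statistic has null influence function $(Z-\frac12)\int\omega\,d\mathcal M$, so Le Cam's third lemma gives (c). ∎

The factor $e^{-\eta/2}$ is absorbed by the unknown baseline hazard, so these alternatives belong to the joint model. Part (a) covers the event that a group sequential test rejects at or before analysis $k$, whatever its boundaries and however the model is fitted. Under the conditions of Andersen and Gill (1982), partial likelihood with an error-free biomarker also attains (a), since $Z$ is independent of $b$ in every null risk set.

The score test in the Cox model without the biomarker is the case $\omega=1$. With $\mu=\int Gw\,dt$, we therefore define
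$$RE_C=\frac{p^2}{\mu^2},\qquad RE_W=\frac{p}{\int Gw^2\,dt}.\tag{2}$$
The first ratio is the local counterpart of BHJ's $n_C/n_J$ for an error-free biomarker. The second compares with the best test that ignores the biomarker. By Lemma 1, they bound the efficiency of every test at every level of measurement error.

### 2.3 Concordance index

Two independent patients are *comparable* if the first has an observed event while the second is at risk. This has probability $Q$. The concordance index $c$ is the conditional probability that the first patient then has the higher hazard, with ties counted as one half. It is the index of Harrell et al. (1982) with the current hazard as the risk score; see Heagerty and Zheng (2005) and Gandy and Matcham (2022).

For $v\ge0$, let
$$A=A(t,v)=\mathbb P\{T>t,\ \lambda(t)>v\},\qquad u=u(t,v)=t+A(t,v).$$
Events occur at unit rate, so $\int_0^\infty A\,dv=1$ for almost all $t$. The time $u$ is the earliest by which all the patients counted in $A$ could have failed. Symmetry between the two patients gives
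$$2(1-c)Q=\int_0^1G^2\,\mathbb E\{\min(\lambda_1(t),\lambda_2(t));\,T_1\wedge T_2>t\}\,dt=\iint G^2A^2\,dv\,dt.\tag{3}$$
Subtracting from $Q$, we obtain
$$(2c-1)Q=\iint G(t)^2(1-u)A\,dv\,dt.\tag{4}$$
Thus $1/2\le c<1$, and we shall exclude the uninformative case $c=1/2$. A bound is called *sharp* if there are models with the given $G$ whose concordance tends to $c$ and whose relative efficiency tends to the bound.

## 3 Bounding the gain from a biomarker of given accuracy

### 3.1 An inequality for the marginal treatment effect

The marginal treatment effect is diluted most when the patients who are currently at high risk all fail before anyone else does. The next lemma makes this precise.

**Lemma 2.** *Let $\varphi\ge0$ be non-increasing and right-continuous on $[0,1)$, with $\varphi/S$ bounded. Then*
$$\int_0^1\frac{\varphi}{S}\,dt\ \ge\ \int_0^1\frac{\varphi}{S}\,w\,dt\ \ge\ \iint\left\{\frac{\varphi(t)}{S(t)}A-(1-u)\int_t^u\frac{\varphi(s)}{S(s)^2}\,ds\right\}dv\,dt,\tag{5}$$
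*where the last term is zero if $u=1$.*

*Proof.* Since $\varphi(1-)=0$ and $m(0)=0$, Fubini's theorem gives
$$\int\frac{\varphi}{S}\,w\,dt=\int m\,(-d\varphi).\tag{6}$$
The function $-x\log x$ is concave and $\mathbb Ee^{-\Lambda}=S$, so $m\le-\log S$. This proves the first inequality.

For $s>t$, the probability of failing in $(t,s]$ is $s-t$. Hence
$$\mathbb P\{\lambda(t)>v,\ T>s\}\ge\{u(t,v)-s\}^+.\tag{7}$$
Integrating the left side over $v\ge0$ and $t<s$ gives $M(s)$. Therefore (6) is at least
$$\iint\left[\int_{(t,u)}\frac{u-s}{1-s}\{-d\varphi(s)\}\right]dv\,dt .$$
The fraction equals $A/S(t)$ at $s=t$ and has derivative $-(1-u)/S(s)^2$. Integration by parts completes the proof. ∎

### 3.2 Comparison 1 - the Cox model without the biomarker

For $t<u<1$, define
$$\psi(t,u)=\frac{1-u}{u-t}\int_t^u\frac{G(s)}{1-s}\,ds,$$
and put $\psi(t,t)=G(t)$ and $\psi(t,1)=0$. This function is continuous in $u$ and lies between $0$ and $G(t)$. Let
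$$\Psi_\nu(t,u)=\psi(t,u)-\nu G(t)^2(1-u),$$
$$\ell(c)=\inf_{\nu\ge0}\left\{\nu(2c-1)Q+\int_0^1\max_{t\le u\le1}\Psi_\nu(t,u)\,dt\right\}.\tag{8}$$
The function $\ell$ depends on the trial only through $G$. It is concave, and hence continuous on $(1/2,1)$. We evaluate it in Section 4.

**Theorem 1.** *Suppose that Conditions 1 hold and $1/2<c<1$. Then $\ell(c)<p$ and*
$$RE_C\le\{1-\ell(c)/p\}^{-2}.$$
*This bound is sharp for every $G$ and $c$. With common follow-up, it is sharp among random-slope models.*

*Proof.* Taking $\varphi=y$ in Lemma 2 gives
$$p-\mu\le\iint\psi(t,u)A\,dv\,dt,\tag{9}$$
with equality if (7) is always an equality. By (4), the right side equals $\nu(2c-1)Q+\iint\Psi_\nu(t,u)A\,dv\,dt$. Since $A\,dv$ is a probability measure, we have $p-\mu\le\ell(c)$.

The expression minimised in (8) equals $p$ at $\nu=0$. When $G(t)>0$, the unique maximiser of $\psi(t,\cdot)$ is $u=t$. The right derivative of the expression at $\nu=0$ is therefore $(2c-1)Q-Q<0$. Hence $\ell(c)<p$, and the bound follows.

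To prove sharpness, we must attain the maxima in (8) and equality in (7) in the same model. Take a grid $0=t_0<\dots<t_N=1$ of mesh $O(1/N)$, and call $[t_{j-1},t_j)$ *stage* $j$. Give each stage a *deadline* $d(j)\in\{j,\dots,N\}$. We say that the deadlines are *nested* if
$$j<i\le d(j)\quad\Longrightarrow\quad d(i)\le d(j).$$
Write $u_d(t)=t_{d(j)}$ for $t$ in stage $j$. For any nested deadlines, Lemma 3 of Appendix 1 constructs a model whose values $\mu_d$ and $c_d$ satisfy
$$p-\mu_d=\int\psi(t,u_d(t))\,dt,\qquad(2c_d-1)Q=\int G^2(1-u_d)\,dt.\tag{10}$$
Given $\nu_1\ge\dots\ge\nu_N\ge0$, choose
$$d(j)=\text{the smallest }i\ge j\text{ that maximises }\Psi_{\nu_j}(t_{j-1},t_i).\tag{11}$$
Although these deadlines are chosen separately, Lemma 4 shows that they are always nested.

It remains to obtain the required concordance. Start with every $\nu_j=N$. Lower $\nu_N,\nu_{N-1},\dots,\nu_1$ in turn by $1/N$, and repeat until all are zero. Each step alters at most one deadline, so it changes $c_d$ by $O(1/N)$. The maximum in (11) is non-negative and $\psi\le1$, so
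$$(2c_d-1)Q\le1/\min_j\nu_j.\tag{12}$$
Thus $c_d=1/2+O(1/N)$ at the start. At the end, Lemma 4 gives $d(j)=j$, so $c_d=1-O(1/N)$.

Some intermediate step therefore has $c_d=c+O(1/N)$. Its multipliers differ from each other by at most $1/N$ and are bounded by (12). Along a subsequence, they converge to a common limit $\nu$.

The function $\Psi$ is jointly continuous in $(\nu,t,u)$ wherever $t<1$ is a continuity point of $G$. Hence $\Psi_\nu(t,u_d(t))\to\max_u\Psi_\nu(t,u)$ for almost all $t$. By (10) and bounded convergence, $p-\mu_d$ tends to the expression in (8) evaluated at $\nu$, which is at least $\ell(c)$. We also have $p-\mu_d\le\ell(c_d)\to\ell(c)$, so the bound is sharp. Lemma 5 gives the statement about random-slope models. ∎

### 3.3 Comparison 2 - the best test without the biomarker

Part of the gain in Theorem 1 can be recovered without measuring the biomarker, by giving less weight to late events. Let
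$$w_*(t)=\min\{1,\,a\,y(t)\},\qquad\text{where }a>0\text{ solves}\quad\int Gy\,w_*\,dt=2(1-c)Q.\tag{13}$$
A solution exists because the integral increases continuously from $0$ to $Q$ with $a$. The function $w_*$ is a truncated form of the weight of Gehan (1965). We shall show that it is part of a saddle point, in the manner of Huber (1964).

**Theorem 2.** *Suppose that Conditions 1 hold and $1/2<c<1$. Then*
$$RE_W\le\frac{p}{\int Gw_*^2\,dt}.$$
*The same bound holds for the local efficiency of any test relative to the log-rank test with weight $w_*$. The bound is sharp for every $G$ and $c$. With common follow-up, it is sharp among random-slope models.*

*Proof.* Take $\varphi=y^2$ in the second inequality of (5). The expression in braces is at least $G(t)^2A\{S(t)-(1-u)\}=G(t)^2A^2$. By (3),
$$\int Gy\,w\,dt\ge2(1-c)Q=\int Gy\,w_*\,dt.\tag{14}$$
Next take $\varphi=y(ay-1)^+$ in the first inequality of (5). This gives
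$$\int G(ay-1)^+w\,dt\le\int G(ay-1)^+dt=\int G(ay-1)^+w_*\,dt .$$
Since $w_*=ay-(ay-1)^+$, we deduce that $\int Gw_*w\ge\int Gw_*^2$. By the Cauchy–Schwarz inequality,
$$\int Gw^2\ \ge\ \frac{(\int Gw_*w)^2}{\int Gw_*^2}\ \ge\ \int Gw_*^2 .$$
With Lemma 1, this proves both bounds.

For sharpness, we shall combine a hazard shared by all patients with an almost predictable cause of failure. Put $h=w_*/S$ where $G>0$, and $h=1$ elsewhere on $[0,\infty)$. This function is positive, bounded and continuous outside a countable set, and $h\le1/S$ on $(0,1)$. Let $H(t)=\int_0^th$. Let $U$ have survival function $Se^H$ on $(0,1)$, so that it has the bounded density $\pi=(1-Sh)e^H$. For large $\rho$, define
$$\lambda_\rho(t)=h(t)\exp\{e^{\rho(t-U)}\}=h(t)\{1+\zeta(t-U)\},\qquad\zeta(s)=\exp(e^{\rho s})-1 .$$
On the clock $x=e^{\rho t}$, this is a random-slope model with $\gamma b_1=e^{-\rho U}$.

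Let $F_\rho$ and $f_\rho$ be the marginal distribution function and density on the $t$ scale. We give $L$ the survival function $G\circ F_\rho$. The standardised censoring distribution is then exactly $G$.

Fix a continuity point $t\in(0,1)$ of $h$, and let $\chi(z)$ be $e^{-z}$ or $(1-z)e^{-z}$. We claim that, as $\rho\to\infty$,
$$\mathbb E\{\lambda_\rho(t)\chi(\Lambda_\rho(t))\}\to h(t)\,\mathbb P(U>t)\,\chi(H(t))+\pi(t)\int_{H(t)}^\infty\chi(z)\,dz.\tag{15}$$
Indeed, $\Lambda_\rho(t)$ tends to $H(t)$ if $U>t$ and to infinity if $U<t$. The part $h(t)$ of the hazard therefore gives the first term.

For the other part, regard $z=\Lambda_\rho(t)$ as a function of $U\in\mathbb R$. It decreases from infinity to $H(t)$. Since $\zeta(s-\epsilon)\le e^{-\rho\epsilon}\zeta(s)$, the probability measure $\zeta'(s-U)\,ds/\zeta(t-U)$ on $(-\infty,t)$ concentrates at $t$ uniformly in $U$. Hence, uniformly in $U$,
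$$-\frac{\partial z}{\partial U}=\int_0^th(s)\zeta'(s-U)\,ds=h(t)\zeta(t-U)\{1+o(1)\}.$$
Change the variable of integration from $U$ to $z$. For each fixed $z>H(t)$, the corresponding value of $U$ tends to $t$. Dominated convergence gives the second term of (15).

The two choices of $\chi$ give $f_\rho\to1$ and $M_\rho'\to Sh-H$ almost everywhere on $(0,1)$. Also $M_\rho\to SH$, so
$$w_\rho=\frac{M_\rho'}{f_\rho}+\frac{M_\rho}{1-F_\rho}\to Sh .$$
This limit equals $w_*$ wherever $G>0$. By Scheffé's lemma and the fourth moment bound in Section 2.2, the values of $\int Gw^2$ and $\int Gyw$ for these models converge to those for $w_*$. Thus $RE_W$ tends to the bound.

Finally, (14) gives $\limsup(1-c_\rho)\le1-c$. Since $\lambda_\rho\ge h$, Equation (3) and Fatou's lemma give
$$\liminf2(1-c_\rho)Q\ge\int G^2S^2h\,dt=2(1-c)Q .$$
Hence $c_\rho\to c$. ∎

### 3.4 Comparison 3 - use the complete ROC curves

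Smaller bounds are available when more than $c$ is known. The incident/dynamic ROC curve (Heagerty and Zheng, 2005) of the hazard is
$$R_t(q)=\sup\big\{\mathbb E\{\lambda(t)\phi(b);T>t\}:\ 0\le\phi\le1,\ \mathbb E\{\phi(b)\mid T>t\}=q\big\}.$$
It is the largest share of the events at time $t$ that can arise from a fraction $q$ of the survivors. Call a model *non-crossing* if $b$ is real and $\lambda(t;b)$ is non-decreasing in $b$ for every $t$. Model (1) with only one random coefficient is of this kind, after a change of sign if necessary.

**Theorem 3.** *Consider two models satisfying Conditions 1, with the same $G$ at each analysis. Suppose that the second, marked by a star, is non-crossing and that $R_t\le R_t^*$ for almost all $t$. Then $RE_C\le RE_C^*$ at every analysis.*

*Proof.* Let $\phi$ take values in $[0,1]$ and have mean $q_0$. In the second model, let $\phi^*$ select the top fraction $q_0$ of the values of $b$, taking a fractional value at an atom if needed. Put $q(t)=\mathbb E(\phi\mid T>t)$ and define $q^*$ likewise. The definition of $R_t$ and the Neyman–Pearson lemma give
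$$(Sq)'\ge-R_t^*(q),\qquad(Sq^*)'=-R_t^*(q^*).$$
Since $R_t^*$ is non-decreasing, $S(q-q^*)$ is non-decreasing wherever it is negative. It starts at zero, so it is never negative.

Thus $\mathbb E\{\phi e^{-\Lambda(t)}\}\ge\mathbb E\{\phi^*e^{-\Lambda^*(t)}\}$. Minimising over $\phi$ shows that the integral over $(0,q_0)$ of the quantile function of $e^{-\Lambda(t)}$ is at least that of $e^{-\Lambda^*(t)}$. The two variables have the same mean, so the first is smaller in convex order (Shaked and Shanthikumar, 2007, Section 3.A). Concavity of $-x\log x$ gives $M\ge M^*$. By (6), $\mu\ge\mu^*\ge0$. ∎

For example, let $e^{\gamma b_0}$ be exponentially distributed in (1), with $b_1=0$. Then $R_t^*(q)=q(1-\log q)$, $c=3/4$ and $w=S$. With common follow-up, every biomarker whose ROC curves lie below this curve has $RE_C\le4/(2-p)^2$, and this model gives equality.

## 4 Results

We now evaluate Theorems 1 and 2 for common follow-up. Suppose that maximisers $u(t)$ in (8) satisfy $\int_0^p(1-u)\,dt=(2c-1)Q$ for some $\nu$. Then that $\nu$ is optimal and $\ell(c)=\int_0^p\psi(t,u(t))\,dt$.

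Fix $t<p$. The function $\Psi_\nu(t,\cdot)$ is convex on $[p,1]$, so only the endpoints of this interval matter. For $u=t+qS(t)\le p$,
$$\Psi_\nu=1-g(q)-\nu S(1-q),\qquad g(q)=1+\frac{(1-q)\log(1-q)}{q}=\sum_{i\ge1}\frac{q^i}{i(i+1)} .$$

*No censoring.* The maximiser solves $g'(q)=\nu S$ if $\nu S>1/2$, and is zero otherwise. Write $\nu=g'(r)$ with $0<r<1$, and let $J(r)=\int_0^rg'(q)^2dq$. Integration by parts gives the sharp bound in parametric form:
$$2(1-c)=r-\frac{J(r)}{g'(r)^2},\qquad RE_C\le\left\{g(r)-\frac{J(r)}{g'(r)}\right\}^{-2}.$$
Solving (13) gives the sharp bound
$$RE_W\le\begin{cases}\left(1-\tfrac23\sqrt{6c-3}\right)^{-1},&1/2<c\le2/3,\\[4pt] \{3(1-c)^2\}^{-1},&2/3\le c<1.\end{cases}$$

*Half of the patients have an event.* The series shows that $(1-q)g'(q)\le1/2$. For $\nu\ge1$, it follows that $\Psi_\nu(t,\cdot)$ increases up to $u=1/2$. Its value there is $z^{-1}\log(1+z)-\nu/2$, where $z=2S-1$. The maximiser is therefore $u=1/2$ for $z$ below a threshold, and $u=1$ otherwise. For $c\le5/6$ the required threshold is $3c-3/2$, and the sharp bound is
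$$RE_C\le\left\{1-\int_0^{3c-3/2}\frac{\log(1+z)}{z}\,dz\right\}^{-2}.$$

*Rare events.* For $t<p$, the maximum in (8) lies between $(1-\nu)^+$ and $\{1-\nu(1-p)\}^+$. Hence $\ell(c)/p\to2c-1$ as $p\to0$. Also $w_*\to2(1-c)$ uniformly on $[0,p)$. Both bounds therefore tend to $1/\{4(1-c)^2\}$.

| $c$ | Both, $p\to0$ | $RE_C$, $p=1/2$ | $RE_W$, $p=1/2$ | $RE_C$, $p=1$ | $RE_W$, $p=1$ |
|---|---|---|---|---|---|
| 0.55 | 1.23 | 1.37 | 1.27 | 2.57 | 1.58 |
| 0.60 | 1.56 | 1.93 | 1.62 | 4.39 | 2.07 |
| 0.65 | 2.04 | 2.85 | 2.12 | 7.26 | 2.72 |
| 0.70 | 2.78 | 4.49 | 2.88 | 12.1 | 3.70 |
| 0.75 | 4.00 | 7.84 | 4.15 | 20.9 | 5.33 |

*Table 1: Sharp upper bounds on local relative efficiency with common follow-up.*

Table 1 shows that the possible gain depends strongly on the proportion of events. A local efficiency of 2.63 relative to the Cox model requires a concordance of at least about 0.69 when events are rare, 0.64 when $p=1/2$ and 0.55 without censoring. BHJ compare group sequential designs at the fixed alternative $\eta=-0.5$, so these thresholds are only a guide to their simulations.

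The table also shows how much protection weighting gives. With $c=0.7$ and no censoring, the Cox analysis can need about 12.1 times as many patients as an analysis with an error-free biomarker. The test with weight $w_*$, which is then the Wilcoxon test, needs at most about 3.70 times as many.

## 5 Conclusions

For local alternatives under Conditions 1, the concordance index and the censoring distribution determine exactly the largest gain that a biomarker can provide at a given analysis. The bounds apply to the conditional score and to any method that might replace it. With common follow-up, they cannot be lowered by assuming linear trajectories.

Sharpness in Theorems 1 and 2 concerns one analysis at a time, and the extremal models may differ between analyses. These models have error-free measurements and random effects that are far from normal, so a particular trial may gain much less. The index $c$ is that of the true hazard, and the concordance of the noisy readings cannot be substituted for it. We have not determined sharp bounds for fixed alternatives or for a prescribed positive measurement error.

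## Appendix 1

### Construction of the extremal models in Theorem 1

**Lemma 3.** *For any nested deadlines, there is a model with finitely many patient types, and with $T$ uniform on $(0,1)$, that satisfies (10).*

*Proof.* The types are the indices $\kappa$ with $d(\kappa)=\kappa$. In stage $j$, call type $\kappa$ *active* if $\kappa\le d(j)$. Active types have hazard $1/(t_{d(j)}-t)$ and the others have hazard zero. The cumulative hazard $\Lambda_\kappa$ is finite before $t_\kappa$ and tends to infinity at $t_\kappa$. Give type $\kappa$ the mass
$$(t_\kappa-t_{\kappa-1})\exp\{\Lambda_\kappa(t_{\kappa-1})\}.$$

We show by backward induction on $j$ that the surviving active mass at time $t$ in stage $j$ is $t_{d(j)}-t$. If $d(j)=j$, then $j$ is the only surviving active type, and the claim follows from its mass.

Otherwise, nesting divides $\{j+1,\dots,d(j)\}$ into consecutive blocks $\{i,\dots,d(i)\}$. The types in such a block are inactive in stages $j+1,\dots,i-1$. Their surviving mass at $t_j$ therefore equals that at $t_{i-1}$, which is $t_{d(i)}-t_{i-1}$ by induction. Summing over the blocks gives $t_{d(j)}-t_j$. Within stage $j$, the active mass is proportional to $t_{d(j)}-t$, which proves the claim.

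Failures thus occur at unit rate on $(0,1)$. All types have failed by time 1, so the masses sum to one and $T$ is uniform. Moreover, $u(t,v)=u_d(t)$ whenever $A(t,v)>0$.

By nesting, types above $d(j)$ remain inactive from stage $j$ to stage $d(j)$. Every failure in $(t,u_d(t))$ therefore comes from a patient who was active at $t$. This gives equality in (7), and (10) follows from (4) and (9). ∎

The next proof uses the chord argument familiar from least concave majorants and Riesz's rising sun lemma.

**Lemma 4.** *The deadlines (11) are nested. If every $\nu_j=0$, then $d(j)=j$ for all $j$.*

*Proof.* For $t<u<1$, let $\langle t,u\rangle_a$ be the mean of $y-aS^2$ over $(t,u)$ with respect to $ds/S(s)^2$. Put $\langle t,1\rangle_a=0$. Direct integration gives
$$\langle t,u\rangle_a=(1-t)\{\psi(t,u)-a(1-u)\}.\tag{16}$$
Thus (11) maximises this mean with $a=a_j=\nu_jG(t_{j-1})^2$. When $a=0$, the first candidate is optimal because $y$ is non-negative and non-increasing.

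Let $j<i\le d(j)<N$. Put $t=t_{j-1}$, $t'=t_{i-1}$ and $u=t_{d(j)}$, and let $u'>u$ be a grid point. Take $a=a_j$. Optimality gives $\langle t,t'\rangle_a\le\langle t,u\rangle_a$, and hence $\langle t,u\rangle_a\le\langle t',u\rangle_a$. If $u'<1$, it also gives $\langle t,u'\rangle_a\le\langle t,u\rangle_a$, and hence $\langle u,u'\rangle_a\le\langle t,u\rangle_a$. Consequently
$$\langle t',u'\rangle_a\le\langle t',u\rangle_a .$$
This also holds for $u'=1$, since $\langle t,u\rangle_a\ge0$. By (16), the inequality is preserved when $a$ is lowered to $a_i\le a_j$. Therefore $d(i)\le d(j)$. ∎

**Lemma 5.** *With common follow-up, the bound in Theorem 1 is sharp among random-slope models.*

*Proof.* Use the deadlines from the proof of Theorem 1, on a grid containing $p$. Let $i$ be the first stage with $d(i)=i$. Nesting gives $d(1)\ge\dots\ge d(i)$.

We claim that $d(j)=j$ for $j\ge i+2$. This is immediate for stages after $p$, where $\Psi=0$. Suppose that stage $j$ lies before $p$. Since $d(i)=i$, the concave function $S-a_iS^2$ is not strictly increasing throughout stages $i$ and $i+1$. Hence $2a_jS\le2a_iS\le1$ after $t_{i+1}$. It follows that $y-a_jS^2$ is positive and decreasing on $[t_{j-1},p)$ and non-positive afterwards. Its mean is largest over stage $j$ alone, which proves the claim.

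If $i<N$, reset $d(i+1)=i+1$. This preserves nesting and changes (10) by $O(1/N)$. The types in Lemma 3 are now $i,\dots,N$. Keep their masses, and give type $\kappa$ the hazard $h(t)\exp\{-\rho^\kappa x(t)\}$, where in stage $j$
$$\begin{aligned}
x(t)&=(1+t)\rho^{-d(j)-1/2},&h(t)&=(t_{d(j)}-t)^{-1}&&\text{if }j<i,\\
x(t)&=1+t,&h(t)&=\min\{\rho,(t_j-t)^{-1}\}\,e^{\rho^jx(t)}&&\text{if }j\ge i.
\end{aligned}$$
For $t\ge1$, take $x(t)=1+t$ and $h(t)=e^{\rho^Nx(t)}$. When $\rho>1$, the function $x$ is strictly increasing. On the clock $x$, with zero baseline hazard on the intervals that it skips, this is a random-slope model with $\gamma b_1=-\rho^\kappa$. Censor it at its marginal $p$-quantile $\tau$.

As $\rho\to\infty$, the hazard of type $\kappa$ converges to that in Lemma 3, uniformly on compact subsets of $[0,t_\kappa)$. By Scheffé's lemma, the density $f_\kappa$ of each type converges in $L^1$, and its survival function $S_\kappa$ converges uniformly. The concordance converges because (3) can be written as
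$$2(1-c)Q=\mathbb E\int_0^\tau\min(f_\kappa S_{\kappa'},f_{\kappa'}S_\kappa)\,dt$$
for independent types $\kappa$ and $\kappa'$.

By the proof of Lemma 1,
$$\mu=\mathbb E\big[\{\delta-\Lambda(T\wedge\tau)\}\{\delta+\log(1-F(T\wedge\tau))\}\big].$$
Couple the models so that their types and event times agree with probability tending to one. Both factors then converge in probability. Each is bounded in absolute value by one plus a unit exponential variable, so the products are uniformly integrable and $\mu$ converges. Letting $\rho\to\infty$ and then $N\to\infty$ completes the proof. ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* 10, 1100–1120.

Burdon, A. J., Hampson, L. V. and Jennison, C. (2022). Joint modelling of longitudinal and time-to-event data applied to group sequential clinical trials. arXiv:2211.16138.

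Gandy, A. and Matcham, T. J. (2022). On concordance indices for models with time-varying risk. arXiv preprint.

Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika* 52, 203–223.

Harrell, F. E., Califf, R. M., Pryor, D. B., Lee, K. L. and Rosati, R. A. (1982). Evaluating the yield of medical tests. *JAMA* 247, 2543–2546.

Heagerty, P. J. and Zheng, Y. (2005). Survival model predictive accuracy and ROC curves. *Biometrics* 61, 92–105.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Annals of Mathematical Statistics* 27, 324–335.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.

Lagakos, S. W. and Schoenfeld, D. A. (1984). Properties of proportional-hazards score tests under misspecified regression models. *Biometrics* 40, 1037–1048.

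Momal, R. et al. (2023). More efficient and inclusive time-to-event trials with covariate adjustment: a simulation study. *Trials* 24, 380.

Morgan, T. M. (1986). Omitting covariates from the proportional hazards model. *Biometrics* 42, 993–995.

Oakes, D. and Jeong, J.-H. (1998). Frailty models and rank tests. *Lifetime Data Analysis* 4, 209–228.

Schoenfeld, D. (1981). The asymptotic properties of nonparametric tests for comparing survival distributions. *Biometrika* 68, 316–319.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Tsiatis, A. A. and Davidian, M. (2001). A semiparametric estimator for the proportional hazards model with longitudinal covariates measured with error. *Biometrika* 88, 447–458.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, B., Chen, Y., Du, Y. and Wang, T. (2026). Bridging balancing weights and augmentation in covariate-adjusted analyses with time-to-event endpoints: theory and practical recommendations. arXiv:2608.06774.

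Zhou, J., Liu, Q., Mo, M. and Xia, A. (2026). Improving power in randomized controlled trials with time-to-event endpoints: a risk-free approach. arXiv:2605.27711.
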